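# Two Sharp Condition-Number Thresholds for Variance Reduction in Graph Sparsity Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear convergence guarantee of Fox, Hernandez and Tong for variance-reduced graph hard thresholding requires a restricted condition number $\kappa<16/15$. We determine how far any algorithm can relax this requirement. Suppose the curvature bounds hold on unions of $t$ supports, and let $\kappa_t=t^t/(t-1)^{t-1}$. In the worst case over sparsity models in dimension $p$, the number of component gradients needed to halve the squared error is $\Theta(1)$ for $\kappa<t$, $\Theta(\log p)$ for $t\le\kappa<\kappa_t$, and $e^{\Omega(p)}$ for $\kappa>\kappa_t$. The first threshold is already sharp for connected subgraphs of a grid. Full gradients therefore enlarge the solvable range of $\kappa$ by exactly the factor $\kappa_t/t\in[2,e)$. The lower bounds are unconditional and cover all randomized algorithms.

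## I. Introduction

In graph-structured sparsity, the nonzero parameters must follow a pattern in a known network, such as an outbreak region or a gene pathway. The estimation problem is

$$\min_{x\in\mathcal M}F(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),$$

where the $f_i$ are convex and $\mathcal M\subset\mathbb R^p$ consists of the vectors with a permitted support.

Iterative hard thresholding (IHT) was adapted to such models by Hegde, Indyk and Schmidt [2], [3], using head and tail projections. Zhou, Chen and Ying [4] gave a stochastic version, whose analysis needs $\kappa$ below about $1.03$. Fox, Hernandez and Tong [1] added variance reduction in two forms: GraphSVRG-IHT computes full gradients, and GraphSCSG-IHT replaces them by batches. Their Theorem 2 states a linear rate that is independent of $n$ and $p$, but its learning-rate interval is nonempty only when $\kappa<16/15$. This raises two questions. How large can $\kappa$ be in a guarantee of this form? Does the answer change when batches replace full gradients?

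Earlier results do not settle either question. For least squares over a general model with exact projection, Traonmilin, Aujol and Guennec [5] prove linear convergence for restricted isometry constants below $1/2$, which requires $\kappa<3$ at order $t=2$. For unstructured sparsity, Cai and Zhang [6] showed that the sharp condition for $\ell_1$ minimization is $\kappa<(\sqrt t+\sqrt{t-1})^2$. Their argument was extended to other models, relative to a given regularizer, in [7]. Again without structure, any $\kappa$ can be handled by enlarging the support by a factor $O(\kappa^2)$ [8] or $O(\kappa)$ [9]. Lin, Mirrokni and Woodruff [10] proved the latter exponent optimal for polynomial time under a small-set expansion hypothesis.

**Contributions.**

- We show that $\kappa=t$ is the exact limit for bounded batches. Below it, one sample per step suffices on every model. From $\kappa=t$ on, $\Omega(\log p)$ queries are necessary on a grid.
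- We show that $\kappa_t$ is the exact limit with full gradients, and that batches of size $O(\log p)$ already reach it. At order two, this is the restricted isometry constant $3/5$.
- We construct undirected graphs on which connected subgraphs become exponentially hard strictly below the Cai–Zhang constant.

At order $t=4$, the constant $16/15$ can thus be raised to $4$ with bounded batches and to $256/27$ with full gradients, and no further.

## II. Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $x_S$ is $x$ with the coordinates outside $S$ set to zero. The Bregman divergence is $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Throughout, $t\ge2$ is an integer. Appendix A lists all parameters.

**Definition 1** (Support model). A model $\mathbb M$ is a family of subsets of $[p]$ that covers $[p]$. Let $\mathbb M^t$ be the family of unions of at most $t$ of its members. Let $\mathcal M^t$ be the set of vectors supported inside a member of $\mathbb M^t$, and write $\mathcal M=\mathcal M^1$. Put
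$$\|v\|_{(t)}=\max_{\Omega\in\mathbb M^t}\|v_\Omega\|.$$

The *connected-subgraph model* of a graph consists of its connected vertex sets of size at most $s$. It is the weighted graph model of [2] with unit weights and one component.

**Assumption 1** (Restricted strong convexity and smoothness). Each $f_i$ is convex and differentiable. For all $x\in\mathbb R^p$ and $v\in\mathcal M^t$,
$$B_F(x+v,x)\ge\frac\alpha2\|v\|^2,\qquad B_{f_i}(x+v,x)\le\frac\beta2\|v\|^2 .$$
We write $\kappa=\beta/\alpha$.

With exact projections, the model in Assumption 3 of [1] is $\mathbb M^4$. That assumption restricts both arguments of the divergence, whereas we restrict their difference, as in [9]. Our assumption with $t=4$ implies theirs if the two arguments share a subspace, and $t=8$ suffices if they need not. For quadratics these implications are equivalences. Our lower bounds therefore apply under either reading, with the corresponding $t$.

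**Definition 2** (Cost of linear convergence). An algorithm knows $\mathbb M,t,\alpha,\beta,n$ and a starting point $x^0\in\mathcal M$. A query $(i,x)$, with any $x\in\mathbb R^p$, returns $f_i(x)$ and $\nabla f_i(x)$. The algorithm has *cost* $N$ and *constant* $C\ge1$ if, for each $k\ge1$, it produces $\hat x^k$ within $kN$ queries such that
$$\mathbb E\|\hat x^k-x^*\|^2\le C\Big(2^{-k}\|x^0-x^*\|^2+\frac{\sigma^2}{\alpha^2}\Big),\qquad \sigma^2=\frac1n\sum_i\|\nabla f_i(x^*)\|_{(t)}^2 .$$
This must hold for every instance satisfying Assumption 1 and every $x^*\in\mathcal M$.

This is the mean-square form of the guarantee in [1]. There the maximum over supports is taken outside the average. The difference does not affect our lower bounds, in which $\sigma=0$ or $n=1$. Projecting an output onto $\mathcal M$ at most doubles its distance to $x^*$.

**Definition 3** (Atomic norm and variance penalty). The latent group norm [11] is
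$$\|x\|_{\mathcal A}=\min\Big\{\sum_{S\in\mathbb M}\|v^S\|:\ x=\sum_{S\in\mathbb M}v^S,\ \operatorname{supp}(v^S)\subseteq S\Big\}.$$
Put $\Psi(x)=\|x\|_{\mathcal A}^2-\|x\|^2$.

Equivalently, $\|x\|_{\mathcal A}^2$ is the minimum of $\mathbb E\|u\|^2$ over random vectors $u\in\mathcal M$ with mean $x$. One direction is Jensen's inequality. For the other, take an optimal decomposition and let $u=\|x\|_{\mathcal A}v^S/\|v^S\|$ with probability $\|v^S\|/\|x\|_{\mathcal A}$. Thus $\Psi(x)$ is the least variance of such a $u$, and it vanishes on $\mathcal M$. This penalty is an instance of the quadratic envelope [12].

## III. Methods

Both methods are stated after dividing the losses by $\alpha$, so that $\alpha=1$ and $\beta=\kappa$. They solve their subproblems exactly. Exact projection is NP-hard on general graphs, so the upper bounds concern gradient queries and not running time.

### A. One sample per step

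**Algorithm 1.** Start from $x^0$. For $k=0,1,\dots$:

1. Choose $W\in\mathbb M^K$ maximizing $\|x^k_W\|$.
2. Draw $i$ uniformly and set $g=\nabla f_i(x^k_W)$.
3. Set
$$x^{k+1}=\arg\min_{z\in\mathbb R^p}\Big\{2\langle g,z\rangle+(1-\varepsilon_1)\Psi(z)+\frac1\eta\|z-x^k\|^2\Big\}.$$

Step 3 is a strongly convex problem because $\eta<1$. In contrast to [1], the head projection acts on the query point, and a penalty replaces the tail projection.

The set $W$ splits the variance $\Psi$ into two parts. The part inside $W$ bounds the loss of strong convexity, and the part outside bounds the effect of sampling. Each is charged at a rate of at most $\kappa/t$, which explains the first threshold.

### B. Logarithmic batches

Let $\phi(a)=a|a|$ and
$$D(u,v)=\sum_{j=1}^p\phi(|u_j|-|v_j|).$$
For a distribution $\mu$, write $D(\mu,v)=\mathbb E_{u\sim\mu}D(u,v)$. Let $\mathrm{pt}(u)$ be the point mass at $u$.

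**Algorithm 2.** An epoch starts from a point $u^0\in\mathcal M$ and sets $\mu_l^0=\mathrm{pt}(u^0)$ for $l=1,\dots,m$. For $k=1,\dots,T$:

1. Let $y_l$ be the mean of $\mu_l^{k-1}$. Let $g_l$ be the average of $b$ independently and uniformly sampled component gradients at $y_l$.
2. Choose
$$u^k\in\arg\min_{v\in\mathcal M}\sum_{l=1}^m\Big[2\Lambda\langle g_l,v\rangle+\|v-y_l\|^2-\theta D(\mu_l^{k-1},v)\Big].$$
3. Set $\mu_l^k=(1-\gamma_l)\mu_l^{k-1}+\gamma_l\,\mathrm{pt}(u^k)$.

The epoch returns a uniformly random element of $u^1,\dots,u^T$, and the next epoch starts there.

The objective in Step 2 has the form $\sum_jJ_j(v_j)$ with each $J_j$ continuous and coercive. It is minimized by one exact head projection, with coordinate weights $J_j(0)-\min J_j$.

The averaging in Step 3 comes from the Frank–Wolfe method [13] and fictitious play [14]. We run it on $m$ time scales so that the antisymmetric term $D$ nearly cancels along the trajectory.

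## IV. Theoretical Analysis

The second threshold comes from the following inequality, which holds for every model.

**Lemma 1.** Let Assumption 1 hold with $\alpha=1$ and $\kappa<\kappa_t$. Let $\theta<1$ and $\Lambda$ be as in Appendix A. If $x^*$ is supported in $S\in\mathbb M$, then every $y\in\mathbb R^p$ satisfies
$$\|y-x^*\|^2\le\theta\,\|y_{S^c}\|_{\mathcal A}^2+\Lambda B_F(y,x^*).$$

Like Cai and Zhang [6], we prove this by writing a vector as the mean of random sparse vectors. Their decomposition chooses coordinates freely. In a general model we can only sample whole supports, and these overlap. The overlap is most harmful when each coordinate is sampled with probability $1/t$, and this case gives $\kappa_t$.

**Theorem 2** (Main Theorem). Fix $t\ge2$ and $\kappa\ge1$.

**(a)** If $\kappa<t$, then on every model Algorithm 1 has a cost and a constant depending only on $t$ and $\kappa$.

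**(b)** If $\kappa<\kappa_t$, then on every model Algorithm 2 has cost $O_{t,\kappa}(\log 2p)$ and a constant depending only on $t$ and $\kappa$.

**(c)** Let $\kappa\ge t$, and let a graph have $J$ vertices at pairwise distance at least $s$. On its connected-subgraph model, every algorithm with constant $C$ has cost
$$N\ge\frac{\log_2J-1}{\lceil\log_2(8C)\rceil}.$$
On a square grid one can take $J\ge p/s^2$.

**(d)** Let $\kappa>\kappa_t$. For every $C$ there are $c>0$ and models of arbitrarily large dimension $p$ on which every algorithm with constant $C$ has cost $N\ge e^{cp}$. This holds with $n=1$, and the models admit exact projection in linear time.

Part (c) applies to GraphSCSG-IHT with any fixed batch sizes and inner-loop length. Part (d) applies to both methods of [1].

**Corollary 2.1.** For $\kappa<\kappa_t$, a bounded number of full gradients per halving suffices on every model. For $\kappa>\kappa_t$, no number polynomial in $p$ suffices on all models.

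The models in (d) are built from overlapping groups. The exponential regime also occurs for ordinary connected subgraphs.

**Corollary 2.2.** Put $d=4t-2$ and
$$\bar\kappa_t=\frac{d(d^2-1)}{d^2+2t(t-1)/(3t-1)}.$$
For $\kappa>\bar\kappa_t$, the bound $N\ge e^{cp}$ of (d) holds on connected-subgraph models of undirected graphs. Moreover, $\bar\kappa_t<(\sqrt t+\sqrt{t-1})^2$.

| Order $t$ | Limit for bounded batches | Limit $\kappa_t$ for full gradients | $\bar\kappa_t$ | Cai–Zhang constant |
|---|---|---|---|---|
| 2 | 2 | 4 | 5.71 | 5.83 |
| 3 | 3 | 6.75 | 9.75 | 9.90 |
| 4 | 4 | 9.48 | 13.78 | 13.93 |

Appendix B contains the proofs.

## V. Hard Instances

### A. One bit per query

Let $Z$ be the set of $J$ separated vertices in (c), and hide $x^*=e_j$ for some $j\in Z$. Index the components by $a\in\{\pm1\}^Z$, and set
$$f_a(x)=\tfrac12(\langle a,x_Z\rangle-a_j)^2+\tfrac12\|x_{Z^c}\|^2.\tag{1}$$
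This is the familiar counting obstruction from sparse regression. Part (a) shows that it occurs at the smallest possible condition number.

### B. A hidden flat direction

Take $L$ disjoint blocks. Each block has one coordinate, called a *terminal*, for every $r$-element subset of $[J]$. Let $q=r/J\le1/2$, and let $P=L\binom Jr$ be the number of terminals.

For $\mathbf j\in[J]^L$, let $x^{\mathbf j}$ be the indicator of the terminals that contain $j_l$, where $l$ is their block. Let $z$ equal $q$ on every terminal, so that $z$ is the mean of the $x^{\mathbf j}$. These vectors vanish on any additional coordinates. Put
$$R=\|x^{\mathbf j}-z\|=\sqrt{Pq(1-q)},\qquad w=(x^{\mathbf j}-z)/R,$$
and define
$$F_{\mathbf j}(x)=\tfrac12\|x-z\|^2-\tfrac12\big(\langle w,x-z\rangle-\varepsilon\|x-z\|\big)_+^2.\tag{2}$$

Removing the curvature in one direction is the idea behind the counterexample in [6]. Here it is removed only inside a cone that queries are unlikely to hit, in the manner of classical oracle lower bounds [15]. Restricted strong convexity survives because no $t$ supports cover $w$. The uncovered fraction is the gap $(1-1/t)^t$ known from maximum coverage [16].

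## VI. Conclusion

Over arbitrary support models, a dimension-free linear rate is possible up to $\kappa=t$ with bounded batches and up to $\kappa=t^t/(t-1)^{t-1}$ with full gradients. Both limits are sharp.

Three questions remain open. We do not decide the single value $\kappa=\kappa_t$. For undirected connected subgraphs, the first threshold is exact, but the second is only located in $[\kappa_t,\bar\kappa_t]$. Finally, our algorithms use exact subproblems and large constants, and we do not know whether approximate projections can reach the same thresholds in polynomial time.

## Appendix A. Parameters Table

| Used in | Values |
|---|---|
| Algorithm 1 | $\varepsilon_1=\frac12(1-\kappa/t)$, $\quad K=\lceil72\kappa/\varepsilon_1^2\rceil$, $\quad\eta=\varepsilon_1/(72\kappa K)$ |
| Lemma 1 | $\delta=\frac{\kappa-1}{\kappa+1}$, $\quad\delta_t=\frac{\kappa_t-1}{\kappa_t+1}$, $\quad\omega=1-\delta_t^2$, $\quad\tau=\frac12(\delta_t^2-\delta^2)$ |
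| Lemma 1, Algorithm 2 | $\theta=\omega/(\omega+\tau)$, $\quad\Lambda=2(1+1/\tau)/(\omega+\tau)$, $\quad\varepsilon_2=1-\theta$ |
| Time scales | $m=\lceil(208/\varepsilon_2)^2\rceil$, $\quad\gamma_l=2^{-l}\varepsilon_2/(32\Lambda\kappa)$ |
| Batch size | $b=\lceil2^{13}\Lambda^2\kappa^2\varepsilon_2^{-2}\ln(2p)\rceil$ |
| Epoch length | $C_0=(2+\Lambda\kappa+\sqrt m)/\gamma_m$, $\quad T=\lceil8C_0/\varepsilon_2\rceil$ |

## Appendix B. Proof

In Sections B.1–B.4 we take $\alpha=1$ and $\beta=\kappa$.

### B.1. Basic facts

Call a symmetric positive semidefinite matrix $A$ *admissible* if $\|v\|^2\le\|v\|_A^2\le\kappa\|v\|^2$ on $\mathcal M^t$, where $\|v\|_A^2=v^\top Av$.

**Lemma 3.** Let $x,y\in\mathbb R^p$.

(i) Each of $2B_F(x,y)$ and $\langle\nabla F(x)-\nabla F(y),x-y\rangle$ equals $\|x-y\|_A^2$ for some admissible $A$.

(ii) The vector $d=\nabla f_i(x)-\nabla f_i(y)$ satisfies $\|d\|_{(t)}^2\le2\kappa B_{f_i}(x,y)$ and $\|d\|_{(t)}^2\le\kappa\langle d,x-y\rangle$.

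*Proof.* The admissible matrices form a closed convex set. It is bounded because their diagonal entries are at most $\kappa$. Mollification preserves the curvature bounds on $F$, so the mollified functions have admissible Hessians. Taylor's formula with integral remainder gives (i) for them. Since $F$ is $C^1$, compactness gives (i) in the limit.

For $\Omega\in\mathbb M^t$, put $v=-d_\Omega/\kappa$. Then
$$0\le B_{f_i}(x+v,y)=B_{f_i}(x,y)+\langle d,v\rangle+B_{f_i}(x+v,x)\le B_{f_i}(x,y)-\frac{\|d_\Omega\|^2}{2\kappa}.$$
This is the first bound in (ii). Exchanging $x$ and $y$ and adding gives the second. ∎

### B.2. Proof of Lemma 1

Since $\kappa_t\ge2t$, the number $\nu=(\kappa_t-1)/(\kappa_t+1-2t)$ is positive.

**Lemma 4.** For $0<q\le1$ and $\rho=(1-q)^{t-1}$,
$$\frac{(1+\nu)^2\rho}{\nu(1-\rho)(1+\nu\rho)}\le\omega\left(\frac{(1+\nu)\rho}{\nu(1-\rho)}+\frac1q\right).$$

*Proof.* The case $q=1$ is clear. Otherwise put $c=(1+\nu)/\omega>1+\nu$. The claim rearranges to $\varphi_1(\rho)\le\varphi_2(\rho)$, where
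$$\varphi_1(\rho)=\frac{q\rho}{1-\rho}=\Big(\sum_{k=1}^{t-1}\rho^{-k/(t-1)}\Big)^{-1},\qquad\varphi_2(\rho)=\frac\nu{1+\nu}\cdot\frac{1+\nu\rho}{c-1-\nu\rho}.$$
The map $(a_k)\mapsto(\sum a_k^{-1})^{-1}$ is concave and increasing on positive vectors, and each $\rho^{k/(t-1)}$ is concave. Hence $\varphi_1$ is concave. The function $\varphi_2$ is convex on $[0,1]$. It suffices to show that the two are tangent at $q=1/t$, that is, at $\rho_0=t/\kappa_t$.

Substitution gives
$$\frac\nu{1+\nu}=\frac{\kappa_t-1}{2(\kappa_t-t)},\qquad\frac{\nu}{1+\nu\rho_0}=\frac{\kappa_t(\kappa_t-1)}{(\kappa_t+1)(\kappa_t-t)},\qquad c=\frac{\kappa_t+1}2(1+\nu\rho_0).$$
So both functions equal $1/(\kappa_t-t)$ at $\rho_0$. At that point $q^{-1}\,dq/d\rho=-1/\rho_0$, and therefore
$$\frac{\varphi_1'}{\varphi_1}=\frac1{1-\rho_0}=\frac{\kappa_t}{\kappa_t-t}=\frac\nu{1+\nu\rho_0}\cdot\frac{\kappa_t+1}{\kappa_t-1}=\frac{\varphi_2'}{\varphi_2}.\qquad∎$$

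*Proof of Lemma 1.* Put $h=y-x^*$, and choose an admissible $A$ with $\|h\|_A^2=2B_F(y,x^*)$. Let $H=\frac2{\kappa+1}A-I$. Every principal submatrix of $H$ indexed by a member of $\mathbb M^t$ has norm at most $\delta$.

Choose a random $u\in\mathcal M$ with mean $y_{S^c}=h_{S^c}$ and $\mathbb E\|u\|^2=\|y_{S^c}\|_{\mathcal A}^2$. Let $S_1\in\mathbb M$ be a random set containing its support, and put $q_j=\Pr(j\in S_1)$. For $j\notin S$, Cauchy–Schwarz gives $h_j^2\le q_j\mathbb Eu_j^2$. All sums over $j$ below range over $j\notin S$ with $q_j>0$. We obtain
$$Q:=\sum_jh_j^2/q_j\le\|y_{S^c}\|_{\mathcal A}^2 .$$

Let $U$ be the union of independent copies $S_1,\dots,S_{t-1}$, and put $\rho_j=(1-q_j)^{t-1}$. Define random vectors $X,Y$ that equal $h$ on $S$, vanish outside $S\cup U$, and satisfy
$$X_j=\frac{h_j}{1-\rho_j},\qquad Y_j=\frac{h_j}{1+\nu\rho_j}\qquad(j\in U\setminus S).$$
Then $\mathbb EX=h$. Write $\tilde X=X-\mathbb EX$ and $\tilde Y=Y-\mathbb EY$. Computing each coordinate gives
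$$Z_X:=\mathbb E\|X\|^2+\frac1\nu\mathbb E\|\tilde X\|^2=\|h_S\|^2+\sum_j\frac{1+\rho_j/\nu}{1-\rho_j}h_j^2,$$
$$Z_Y:=\mathbb E\|Y\|^2+\nu\,\mathbb E\|\tilde Y\|^2=\|h_S\|^2+\sum_j\frac{1-\rho_j}{1+\nu\rho_j}h_j^2=\langle h,\mathbb EY\rangle.$$

Since $S\cup U\in\mathbb M^t$,
$$|\mathbb E\langle X,HY\rangle|\le\delta\,(\mathbb E\|X\|^2\,\mathbb E\|Y\|^2)^{1/2}.\tag{3}$$

The same bound holds for $\tilde X,\tilde Y$, although these vectors are dense. To see this, let $X^{(k)}=\mathbb E[X\mid S_1,\dots,S_k]$. Let $\Delta_kX$ be the change in $X^{(k)}$ when $S_k$ is replaced by an independent copy $S_k'$. Define $\Delta_kY$ in the same way. Orthogonality of martingale increments gives
$$\mathbb E\langle\tilde X,H\tilde Y\rangle=\frac12\sum_k\mathbb E\langle\Delta_kX,H\Delta_kY\rangle,\qquad\mathbb E\|\tilde X\|^2=\frac12\sum_k\mathbb E\|\Delta_kX\|^2,$$
and likewise for $\tilde Y$. Both differences are supported in $S_k\cup S_k'\in\mathbb M^t$. Cauchy–Schwarz now proves (3) for $\tilde X,\tilde Y$.

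We have $\langle h,H\mathbb EY\rangle=\mathbb E\langle X,HY\rangle-\mathbb E\langle\tilde X,H\tilde Y\rangle$. The two bounds and Cauchy–Schwarz give
$$|\langle h,H\mathbb EY\rangle|\le\delta\sqrt{Z_XZ_Y}.$$
Also $\|\mathbb EY\|_A^2\le\kappa\mathbb E\|Y\|^2\le\kappa Z_Y$. Using $I=\frac2{\kappa+1}A-H$ in $Z_Y=\langle h,\mathbb EY\rangle$, together with $2\sqrt\kappa\le\kappa+1$, we get $\sqrt{Z_Y}\le\|h\|_A+\delta\sqrt{Z_X}$. Hence
$$Z_Y\le(\delta^2+\tau)Z_X+(1+1/\tau)\|h\|_A^2.\tag{4}$$

The coefficient of $h_j^2$ in $Z_X-Z_Y$ is the left side of Lemma 4. That lemma gives $Z_X-Z_Y\le\omega(Z_X-\|h\|^2+Q)$, or
$$Z_Y\ge\delta_t^2Z_X+\omega(\|h\|^2-Q).$$
Combine this with (4) and $Z_X\ge\|h\|^2$:
$$(\omega+\tau)\|h\|^2\le\omega Q+2(1+1/\tau)B_F(y,x^*).\qquad∎$$

### B.3. Proof of Theorem 2(a)

Write $\varepsilon=\varepsilon_1$ and $\lambda=\kappa/t=1-2\varepsilon$. Condition on $x=x^k$. Put
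$$x^+=x^{k+1},\quad\Delta=x^+-x,\quad h=x_W-x^*,\quad r=\|x_{W^c}\|,\quad d=\nabla f_i(x_W)-\nabla f_i(x^*).$$
With expectations over $i$, define
$$e^2=\mathbb E\|x^+-x^*\|^2,\qquad\psi^2=\mathbb E\Psi(x^+),\qquad\zeta=\sqrt\kappa\Big(r+2\sqrt{K\,\mathbb E\|\Delta\|^2}\Big).$$
By Lemma 3, $G^2:=\mathbb E\langle d,h\rangle$ equals $\|h\|_A^2$ for an admissible $A$, and $\mathbb E\|d\|_{(t)}^2\le\kappa G^2$.

We use Maurey's sampling argument [17] three times. First, the average of $K$ independent copies of a least-variance representation of $x$ lies in $\mathcal M^K$. Hence $r^2\le\Psi(x)/K$.

Next, for each $i$, take a least-variance representation $u$ of $x^+$. Split its variance as $\Psi(x^+)=V_{\rm in}+V_{\rm out}$, according to the coordinates in $W$ and in $W^c$.

*Outside $W$.* The average of $t$ copies of $u_{W^c}$ lies in $\mathcal M^t$. It has mean $x^+_{W^c}$ and variance $V_{\rm out}/t$. Therefore
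$$|\langle d,x^+_{W^c}\rangle|\le\|d\|_{(t)}\big(r+\|\Delta\|+\sqrt{V_{\rm out}/t}\big).$$
Also $|\langle d,\Delta_W\rangle|\le\sqrt K\|d\|_{(t)}\|\Delta\|$. Since $x^+-x^*=h+\Delta_W+x^+_{W^c}$,
$$2\mathbb E\langle d,x^+-x^*\rangle\ge2G^2-2G\big(\sqrt{\lambda\mathbb EV_{\rm out}}+\zeta\big)\ge G^2-\lambda\mathbb EV_{\rm out}-2\zeta\psi-\zeta^2.\tag{5}$$

*Inside $W$.* Subtract $x^*$ from the average of $t-1$ copies of $u_W$. The result $v$ lies in $\mathcal M^t$ and has mean $h+\Delta_W$. For an independent copy $u'$,
$$\mathbb E_u\|(u-x^+)_W\|_A^2=\tfrac12\mathbb E_{u,u'}\|(u-u')_W\|_A^2\le\kappa V_{\rm in}.$$
Averaging $\|v\|^2\le\|v\|_A^2$ thus gives
$$\|h+\Delta_W\|^2\le\|h+\Delta_W\|_A^2+\frac{\kappa-1}{t-1}V_{\rm in}\le\|h+\Delta_W\|_A^2+\lambda V_{\rm in}.$$
Splitting $W$ into $K$ disjoint pieces shows that $\|\Delta_W\|_A\le\sqrt{\kappa K}\|\Delta\|$. Minkowski's inequality yields $e\le(G^2+\lambda\mathbb EV_{\rm in})^{1/2}+\zeta$. Hence
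$$G^2\ge e^2-\lambda\mathbb EV_{\rm in}-2\zeta e.\tag{6}$$

*One step.* Since $u-x^*\in\mathcal M^t$, we have $\mathbb E|\langle\nabla f_i(x^*),x^+-x^*\rangle|\le\sigma(e+\psi)$. Together with (5) and (6), this gives
$$2\mathbb E\langle g,x^+-x^*\rangle\ge e^2-\lambda\psi^2-2(\zeta+\sigma)(e+\psi)-\zeta^2.$$

The objective in Step 3 is a convex function plus $(\eta^{-1}-1+\varepsilon)\|z\|^2$. Comparing its minimizer with $x^*$ gives
$$2\mathbb E\langle g,x^+-x^*\rangle+(1-\varepsilon)\psi^2+\frac{\mathbb E\|\Delta\|^2}\eta+\Big(\frac1\eta-1+\varepsilon\Big)e^2\le\frac{\|x-x^*\|^2}\eta.$$

By Young's inequality and the choice of $K$ and $\eta$,
$$2(\zeta+\sigma)(e+\psi)+\zeta^2\le\frac\varepsilon2(e^2+\psi^2)+\frac{9\zeta^2+8\sigma^2}\varepsilon,\qquad\frac{9\zeta^2}\varepsilon\le\frac\varepsilon4\Psi(x)+\frac{\mathbb E\|\Delta\|^2}\eta.$$

Put $\Phi(x)=\|x-x^*\|^2+\frac{\eta\varepsilon}4\Psi(x)$. The last three displays imply
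$$(1+\eta\varepsilon/2)\,\mathbb E\Phi(x^+)\le\Phi(x)+8\eta\sigma^2/\varepsilon.$$
Since $\Psi(x^0)=0$, iteration gives
$$\mathbb E\|x^k-x^*\|^2\le(1+\eta\varepsilon/2)^{-k}\|x^0-x^*\|^2+16\sigma^2/\varepsilon^2.$$
So $N=\lceil2/(\eta\varepsilon)\rceil$ and $C=16/\varepsilon^2$ suffice. ∎

### B.4. Proof of Theorem 2(b)

The first auxiliary lemma is a version of Nemirovski's inequality [18].

**Lemma 5.** For independent, identically distributed $d_1,\dots,d_b\in\mathbb R^p$,
$$\mathbb E\Big\|\frac1b\sum_kd_k-\mathbb Ed_1\Big\|_{(t)}^2\le\frac{16\ln(2p)}b\,\mathbb E\|d_1\|_{(t)}^2.$$

*Proof.* By symmetrization, the left side is at most $4b^{-2}\mathbb E\|\sum_ks_kd_k\|_{(t)}^2$, with independent random signs $s_k$. Fix the $d_k$, and write coordinate $j$ of the sum as $R_j(\sum_kd_{kj}^2)^{1/2}$. Normalized sign sums satisfy $\mathbb Ee^{R_j^2/4}\le\sqrt2$, so $\mathbb E\max_jR_j^2\le4\ln(2p)$. Finally,
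$$\Big\|\sum_ks_kd_k\Big\|_{(t)}^2\le\max_jR_j^2\sum_k\|d_k\|_{(t)}^2.\qquad∎$$

The second is a nonlinear relative of Hilbert's inequality. Put
$$E(a,a')=\phi(a-a')-\phi(a)+\phi(a'),\qquad w_k=\frac1m\sum_{l=1}^m\gamma_l(1-\gamma_l)^{k-1}\quad(k\ge1).$$

**Lemma 6.** We have $|E(a,a')|\le2|aa'|$. For all real $z_1,\dots,z_T$,
$$\Big|\sum_{j<k}w_{k-j}E(z_j,z_k)\Big|\le\frac{12}{\sqrt m}\sum_kz_k^2.$$

*Proof.* Since $\phi''=2\operatorname{sign}$,
$$E(a,a')=-2\int_0^a\!\!\int_0^{a'}\operatorname{sign}(r-r')\,dr'\,dr.$$
This proves the first claim.

Let $\Gamma$ be the antisymmetric matrix with $\Gamma_{jk}=w_{k-j}$ for $j<k$. Its absolute row sums are at most $2$. For $0<\gamma<1$,
$$\Big|\sum_{k\ge1}\gamma(1-\gamma)^{k-1}\sin k\xi\Big|=\frac{\gamma|\sin\xi|}{|e^{-\mathrm i\xi}-1+\gamma|^2}\le\min\Big\{\frac\gamma{|\sin\xi|},\frac{|\sin\xi|}\gamma\Big\}.$$
Over the dyadic sequence $\gamma_l$, these bounds sum to at most $4$. The Fourier symbol of the Toeplitz matrix $\Gamma$ is thus bounded by $8/m$, and $\|\Gamma\|\le8/m$.

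Define $\chi_r\in\mathbb R^T$ to have $k$th entry $\operatorname{sign}(r)$ if $r$ lies strictly between $0$ and $z_k$, and zero otherwise. Put $M(r)=\|\chi_r\|^2$, so that $\int|r|M(r)\,dr=\frac12\sum z_k^2$. By antisymmetry, the sum in the lemma equals
$$-\iint\operatorname{sign}(r-r')\,\chi_r^\top\Gamma\chi_{r'}\,dr\,dr'.$$

Where $|r'|\le|r|/\sqrt m$, bound the integrand by $2M(r)$. This region contributes at most $2m^{-1/2}\sum z_k^2$, and so does its mirror image. Elsewhere, bound the integrand by $\frac4m(M(r)+M(r'))$. This contributes at most $8m^{-1/2}\sum z_k^2$. ∎

*Proof of (b).* Write $\varepsilon=\varepsilon_2$. Condition on the start of an epoch, and put $a_k=\|u^k-x^*\|^2$. For a distribution $\mu$ on $\mathcal M$ with mean $y$, let
$$V=\mathbb E_\mu\|u-y\|^2,\qquad e=\mathbb E_\mu\|u-x^*\|^2,\qquad\mathcal B=B_F(y,x^*),$$
$$\mathcal L=\theta V+\theta D(\mu,x^*)+2\Lambda\mathcal B.$$

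Let $S\in\mathbb M$ contain the support of $x^*$. Checking each coordinate shows that $2\|u_{S^c}\|^2\le\|u-x^*\|^2+D(u,x^*)$. Moreover $\|y_{S^c}\|_{\mathcal A}^2\le\mathbb E_\mu\|u_{S^c}\|^2$. Lemma 1 therefore gives
$$\mathcal L\ge(1+\varepsilon)\|y-x^*\|^2\ge0.\tag{7}$$

Fix $k$ and $l$. Unprimed quantities refer to $\mu_l^{k-1}$, primed quantities refer to $\mu_l^k$, and $\gamma=\gamma_l$. Put $d=\nabla F(y)-\nabla F(x^*)$ and
$$\mathcal E(u,v)=D(u,v)-D(u,x^*)+D(v,x^*),$$
extended to distributions in the same way as $D$. Then
$$\begin{aligned}
\|u^k-y\|^2-V&\ge(V'-V)/\gamma,\\
-D(\mu,u^k)&=\big(D(\mu',x^*)-D(\mu,x^*)\big)/\gamma-\mathcal E(\mu,u^k),\\
\langle d,u^k-x^*\rangle&\ge\mathcal B+(\mathcal B'-\mathcal B)/\gamma-\gamma\kappa(a_k+e).
\end{aligned}\tag{8}$$
The first line follows from $V'=(1-\gamma)V+\gamma(1-\gamma)\|u^k-y\|^2$, and the second is an identity. For the third, use $\langle d,y-x^*\rangle\ge\mathcal B$ and
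$$\mathcal B'=\mathcal B+\gamma\langle d,u^k-y\rangle+B_F(y',y).$$
By Lemma 3 and Jensen's inequality, $B_F(y',y)\le\frac{\gamma^2\kappa}2\mathbb E_\mu\|u^k-u\|^2\le\gamma^2\kappa(a_k+e)$.

Write $\operatorname{avg}$ for the average over $l$. Comparing $u^k$ with $x^*$ in Step 2 and applying (7), we get
$$\operatorname{avg}\big[2\Lambda\langle g_l,u^k-x^*\rangle+\|u^k-y\|^2-\theta D(\mu,u^k)\big]\le\operatorname{avg}\big[\theta V+2\Lambda\mathcal B-\varepsilon\|y-x^*\|^2\big].$$
Put $\xi=g_l-d$. Insert (8), and use $\|u^k-y\|^2+\|y-x^*\|^2\ge a_k/2$:
$$\operatorname{avg}\frac{\mathcal L'-\mathcal L}\gamma+\frac\varepsilon2a_k\le\operatorname{avg}\Big[\theta\mathcal E(\mu,u^k)+2\Lambda\kappa\gamma(a_k+e)+2\Lambda\|\xi\|_{(t)}\sqrt{a_k}\Big].\tag{9}$$

We sum (9) over $k\le T$ and take expectations. Let $\Sigma=\sum_{k=1}^T\mathbb Ea_k$. Since $e'-e=\gamma(a_k-e)$, for each $l$ the expected sum of the values $e$ is at most $\Sigma+a_0/\gamma_m$. The terms are bounded as follows.

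1. The first term telescopes. By (7) and the initial bound $\mathcal L\le(1+\Lambda\kappa)a_0$, its sum is at least $-(1+\Lambda\kappa)a_0/\gamma_m$.

2. The averaged distribution at step $k$ gives weight $w_{k-j}$ to $u^j$ for $1\le j<k$. Apply Lemma 6 in each coordinate, with $z_k$ the corresponding entry of $|u^k|-|x^*|$. These weights contribute at most $12\Sigma/\sqrt m$ to the $\mathcal E$ term.

3. The remaining weight $\bar w_k=\operatorname{avg}(1-\gamma_l)^{k-1}$ lies on $u^0$. We have $\bar w_k|\mathcal E(u^0,u^k)|\le a_k/\sqrt m+\sqrt m\,\bar w_k^2a_0$ and $\sum_k\bar w_k^2\le1/\gamma_m$. The whole $\mathcal E$ term is thus at most $\varepsilon\Sigma/16+\sqrt m\,a_0/\gamma_m$.

4. Since $2\Lambda\kappa\gamma_l\le\varepsilon/32$, the next term is at most $\varepsilon\Sigma/16+a_0/(32\gamma_m)$.

5. By Lemma 3 and convexity, $\mathbb E_i\|\nabla f_i(y)-\nabla f_i(x^*)\|_{(t)}^2\le2\kappa\mathcal B\le\kappa^2e$. Conditionally on the past, Lemma 5 gives
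$$\mathbb E\|\xi\|_{(t)}^2\le2\sigma^2+32\kappa^2e\ln(2p)/b.$$
Now use $2\Lambda\|\xi\|_{(t)}\sqrt{a_k}\le\varepsilon a_k/16+16\Lambda^2\|\xi\|_{(t)}^2/\varepsilon$. The last term is at most $\varepsilon\Sigma/8+a_0/(16\gamma_m)+32\Lambda^2T\sigma^2/\varepsilon$.

Altogether, $\varepsilon\Sigma/4\le C_0a_0+32\Lambda^2T\sigma^2/\varepsilon$. The expected squared error of the epoch's output is therefore
$$\Sigma/T\le a_0/2+128\Lambda^2\sigma^2/\varepsilon^2.$$
Iterating over epochs proves (b), with $N=Tmb$ and $C=256\Lambda^2/\varepsilon^2$. ∎

### B.5. Proof of Theorem 2(c)

The average of the functions (1) is $\frac12\|x-e_j\|^2$, so we may take $\alpha=1$. A connected set of at most $s$ vertices meets $Z$ at most once. Hence $\langle a,v_Z\rangle^2\le t\|v_Z\|^2$ on $\mathcal M^t$, and Assumption 1 holds with any $\beta\ge t$. Also $\sigma=0$.

Start from $x^0=0$ and let $k=\lceil\log_2(8C)\rceil$. The guarantee requires an expected squared error of at most $1/8$ after $kN$ queries.

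Suppose that $kN\le\log_2J-1$, and fix the random choices of the algorithm. An answer depends on $j$ only through the sign $a_j$, so there are at most $J/2$ possible outputs. The open balls of radius $1/\sqrt2$ about the $e_j$ are disjoint. At least half of the indices $j$ therefore have squared error at least $1/2$. The average error is at least $1/4$, a contradiction. ∎

### B.6. Proof of Theorem 2(d) and the corollaries

**Lemma 7.** Let $\kappa>\kappa_0>1$ and $C\ge1$. In the setting of Section V-B, suppose that every $x^{\mathbf j}$ lies in $\mathcal M$. Suppose also that every $\Omega\in\mathbb M^t$ misses at least a fraction $(1-q)/(q\kappa_0)$ of the terminals. There are $c>0$ and $L_0$, depending only on $\kappa,\kappa_0,C$, such that for $L\ge L_0$ every algorithm with constant $C$ has cost at least $e^{cL}$.

*Proof.* Every terminal entry of $w$ has square at least $q^2/R^2$. Hence $\|w\|_{(t)}^2\le1-1/\kappa_0$. Choose $0<\varepsilon<1/2$ so small that
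$$1-\big(\sqrt{1-1/\kappa_0}+\varepsilon\big)^2\ge\frac{1+\varepsilon}\kappa,\qquad32C\varepsilon^2\kappa^2\le1.$$

*Curvature.* Put $v=x-z$, $\hat v=v/\|v\|$ and $\ell=\langle w,v\rangle-\varepsilon\|v\|$. The function (2) is $C^1$. Outside the open convex cone $\{\ell>0\}$, its value and gradient agree with those of $F_0=\frac12\|v\|^2$. Inside the cone,
$$\nabla^2F_{\mathbf j}=I-(w-\varepsilon\hat v)(w-\varepsilon\hat v)^\top+\frac{\varepsilon\ell}{\|v\|}(I-\hat v\hat v^\top).$$
There $\langle w,\hat v\rangle>\varepsilon$, so $\|w-\varepsilon\hat v\|\le1$. The Hessian thus lies between $0$ and $(1+\varepsilon)I$. On unit vectors of $\mathcal M^t$, its quadratic form is at least $1-(\|w\|_{(t)}+\varepsilon)^2$.

A line meets the cone in an interval, so these bounds can be integrated along lines. Assumption 1 follows with $n=1$, $\beta=1+\varepsilon$ and $\alpha=\beta/\kappa$. It also holds for $F_0$.

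*Required accuracy.* We have $\nabla F_{\mathbf j}(x^{\mathbf j})=(2\varepsilon-\varepsilon^2)Rw$, so $\sigma\le2\varepsilon R$. Take $x^0=0$ and $k=\lceil\log_2(16C)\rceil$. Since $\|x^{\mathbf j}\|^2=Pq\le2R^2$, the guarantee gives
$$\mathbb E\|\hat x^k-x^{\mathbf j}\|^2\le R^2/4.\tag{10}$$

*Hiding the cone.* Draw $\mathbf j$ uniformly. The blocks of $w$ are independent and centered, and each has norm $L^{-1/2}$. By Hoeffding's inequality, a fixed point lies in the cone with probability at most $e^{-L\varepsilon^2/2}$.

Run the algorithm on $F_0$. Its queries and its output are independent of $\mathbf j$. Suppose that $kN+1\le\frac12e^{L\varepsilon^2/2}$. With probability at least $1/2$, none of these points lies in the cone, and the run on $F_{\mathbf j}$ is identical. In that event $v=\hat x^k-z$ satisfies
$$\|\hat x^k-x^{\mathbf j}\|^2\ge\|v\|^2-2\varepsilon R\|v\|+R^2\ge(1-\varepsilon^2)R^2.$$
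The expected error exceeds $3R^2/8$, contradicting (10). Hence $kN+1>\frac12e^{L\varepsilon^2/2}$. ∎

The conclusion also holds if the guarantee is required only for a minimizer $x^\circ$ of $F_{\mathbf j}$ over $\mathcal M$. Restricted strong convexity gives $\|x^\circ-x^{\mathbf j}\|\le4\varepsilon\kappa R$, and smoothness then gives $\|\nabla F_{\mathbf j}(x^\circ)\|\le10\varepsilon\kappa R$. The same argument applies with a smaller $\varepsilon$ and a larger $k$.

**Proof of Theorem 2(d).** Fix $\kappa_0\in(\kappa_t,\kappa)$. Take $J=tr$, so that $q=1/t$, and let $\mathbb M$ consist of the supports of the $x^{\mathbf j}$. In each block, a union of $t$ supports misses at least the fraction
$$\binom{J-t}r\Big/\binom Jr=\prod_{k=0}^{t-1}\frac{J-r-k}{J-k}.$$
As $r\to\infty$, this tends to $(1-1/t)^t=(t-1)/\kappa_t$. Fix $r$ for which it exceeds $(t-1)/\kappa_0$. Lemma 7 applies, and $p=L\binom Jr$ is proportional to $L$. Exact projection selects the best of $J$ groups in each block, which takes $O(p)$ time. ∎

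**Proof of Corollary 2.1.** Use $g_l=\nabla F(y_l)$ in Algorithm 2. Then $\xi=\nabla F(x^*)$ and $\|\xi\|_{(t)}\le\sigma$, so the proof of (b) applies with $Tm$ full gradients per epoch. The second statement is (d), where $n=1$. ∎

**Proof of Corollary 2.2.** Take $r=2$ and $J=d+1=4t-1$. Add $J$ hub vertices to each block, and join the terminal $\{j,j'\}$ to hubs $j$ and $j'$. Join all hubs to a single root, and set $s=1+LJ$. The root, the chosen hubs and their terminals form a connected set of size $s$. Thus every $x^{\mathbf j}$ lies in $\mathcal M$.

Let $\Omega$ be a union of $t$ supports. After enlarging any singleton support, we may assume that each terminal in $\Omega$ has an adjacent hub in $\Omega$. A block with $k$ hubs in $\Omega$ then has at most
$$kd-\binom k2\le td-\binom t2+(k-t)(d-t)$$
terminals in $\Omega$. The inequality holds because the left side has decreasing increments $d-k$.

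Let $\bar k$ and $td-\Delta$ be the average numbers of hubs and terminals of $\Omega$ per block. The bound $|\Omega|\le ts$ gives $\bar k-t\le\Delta+t/L$. Averaging the last display therefore yields
$$\Delta\ge\Delta_0-O(1/L),\qquad\Delta_0=\binom t2\Big/(3t-1).$$

Each block has $d(d+1)/2=td+d^2/4$ terminals. The fraction missed by $\Omega$ is thus at least
$$\frac{d^2+4\Delta_0}{2d(d+1)}-O(1/L)=\frac{1-q}{q\,\bar\kappa_t}-O(1/L).$$
Lemma 7 applies for any $\kappa_0\in(\bar\kappa_t,\kappa)$ and large $L$, and $p=O(L)$.

Finally, $c_t=(\sqrt t+\sqrt{t-1})^2$ satisfies $c_t+1/c_t=d$, so $d-c_t<1/(d-1)$. Since $4\Delta_0\ge4/5$ and $d\ge6$,
$$d-\bar\kappa_t=\frac{d(1+4\Delta_0)}{d^2+4\Delta_0}\ge\frac{9d}{5d^2+4}>\frac1{d-1}.$$
Hence $\bar\kappa_t<c_t$. ∎
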